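\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\BV}{BV(\omega)}
\newcommand{\dv}{\operatorname{div}}
\DeclareMathOperator*{\esup}{ess\,sup}
\DeclareMathOperator*{\einf}{ess\,inf}

\title{Sharp Growth and Stability Exponents for BV-Controls of Semilinear Elliptic Equations without Tikhonov Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semilinear elliptic control problems in dimension $n=2,3$, with a total variation cost on a Lipschitz domain and no Tikhonov term, are considered. At a stationary control $\bar u$ satisfying the second order condition of Casas and Kunisch, the cost grows locally at least like $\|u-\bar u\|_{L^q}^{\max\{6,5q\}}$ for $1\le q\le n/(n-1)$. Under perturbations of the target, $\bar u$ is H\"older stable in $L^q$ with exponent $\min\{1/3,2/(5q)\}$ for $1\le q<\infty$. If $\bar u$ is locally Lipschitz, it is also stable in $L^\infty_{\rm loc}$. Here the exponent depends on the vector norm defining the total variation: it is $2/7$ for the Euclidean norm and $2/(n+6)$ for the maximum norm. Examples for the Poisson equation show that none of these exponents can be improved. Quadratic growth in $L^2$ at a nonconstant control is impossible for the Euclidean norm, but it occurs for the maximum norm in a planar example.
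\end{abstract}

\noindent\textbf{AMS subject classifications.} 35J61, 49K20, 49K40, 49Q20

\noindent\textbf{Key words.} optimal control, functions of bounded variation, second order conditions, H\"older stability, lower bounds, prescribed mean curvature

\section{Introduction}\label{S1}

We are concerned with the problem
\[
{\rm (P)}\qquad \min_{u\in\BV}J(u)=\frac12\int_\Omega|y_u-y_d|^2\,dx+\alpha G(u)+\frac\beta2\Big(\int_\omega u\,dx\Big)^2,
\]
in which the state $y_u$ solves
\begin{equation}\label{state}
-\Delta y+f(x,y)=u\chi_\omega\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{equation}
and $G$ is the total variation
\[
G(u)=\sup\Big\{\int_\omega u\dv z\,dx:\ z\in C_0^\infty(\omega)^n,\ |z(x)|\le1\ \ \forall x\in\omega\Big\}.
\]
Throughout, $\omega\subset\Omega$ are bounded connected Lipschitz domains in $\mathbb R^n$, $n=2$ or $3$, possibly equal. Moreover $\alpha>0$, $\beta\ge0$, $y_d\in L^2(\Omega)$, and $f$ is a monotone nonlinearity specified in Section \ref{S2}. The vector norm $|\cdot|$ is either $|\cdot|_2$ or $|\cdot|_\infty$. The second choice gives $G(u)=\sum_j|\partial_ju|(\omega)$.

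This is the problem of Casas and Kunisch \cite{CK} without the Tikhonov term $\frac\gamma2\|u\|^2_{L^2(\omega)}$. Their second order condition, recalled in \eqref{SSC}, yields quadratic growth of $J$ in terms of the states \cite[Theorem 5.2]{CK}. They point out that this estimate says nothing about the controls, and, referring to \cite{C}, that quadratic growth in the controls cannot be obtained for $\gamma=0$. We determine how much can be obtained. Let $\bar u$ be a stationary control satisfying \eqref{SSC}, a condition which always holds if $f$ is affine in $y$. We prove that, for $u$ close to $\bar u$ in $L^q(\omega)$,
\begin{equation}\label{I1}
J(u)\ge J(\bar u)+\kappa\|u-\bar u\|_{L^q(\omega)}^{\max\{6,5q\}},\qquad 1\le q\le n':=\frac n{n-1}.
\end{equation}
If $y_d$ is perturbed by a small amount $\delta$ in $L^2(\Omega)$, the minimizers $\tilde u$ of the new cost in a fixed neighborhood of $\bar u$ satisfy
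\begin{equation}\label{I2}
\|\tilde u-\bar u\|_{L^q(\omega)}\le C\delta^{\min\{\frac13,\frac2{5q}\}},\qquad 1\le q<\infty.
\end{equation}
If, in addition, $\bar u$ is locally Lipschitz and $K\subset\omega$ is compact, then
\begin{equation}\label{I3}
\|\tilde u-\bar u\|_{L^\infty(K)}\le C\delta^{\frac1{1+\sigma}},\qquad
\sigma=\begin{cases}5/2&\text{for }|\cdot|_2,\\ 2+n/2&\text{for }|\cdot|_\infty.\end{cases}
\end{equation}
We construct examples with $f=0$ which show that all these exponents are optimal, for both norms and both dimensions. For instance, in the plane the exponent $2$ of the $L^2$ growth in \cite[Theorem 5.3]{CK} has to be replaced by exactly $10$ when the Tikhonov term is removed.

Thus the worst case exponents in $L^q$, $q<\infty$, do not depend on the vector norm, while in $L^\infty$ the Euclidean norm is the more stable one. In the best case the order is reversed. With $|\cdot|_2$, no nonconstant control has quadratic growth in $L^q$ for any $q>1$. With $|\cdot|_\infty$, we exhibit a planar control with a jump which has quadratic growth in $L^2$. We also answer the question in \cite[Remark 5.5]{CK}. The second order condition with a curvature term proposed there is sufficient, because it is equivalent to the condition without this term.

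For box constrained problems without Tikhonov term, H\"older stability in $L^1$ was proved in \cite{QW,DJV} under structural or growth assumptions on the reference solution. For total variation problems, quantitative results are known for piecewise constant solutions with additional properties. We refer to \cite{HW} for rectangular partitions and the maximum norm, and to \cite{DDP,CIW} for nondegenerate interfaces and the Euclidean norm. No structure of this kind is needed for \eqref{I1}, for \eqref{I2}, or for the pointwise estimate of Theorem \ref{Tpoint}, which implies \eqref{I3}.

Several of our tools have earlier sources. Boundedness of total variation minimizers was deduced from the isoperimetric inequality in \cite{BIM}, where it is also used to pass to higher Lebesgue norms. Lemma \ref{Ltrunc} is a quantitative form of that argument. The upper bound with exponent $1/3$ rests on an interpolation inequality which, on $\mathbb R^n$, is contained in \cite{CDDD}. We prove the version on a domain by Ledoux's truncation method \cite{L}; see also \cite{CO}. Density estimates were used for the Hausdorff convergence of level sets in \cite{CDPP,IMS}, and for rates in denoising in \cite[Section 4.1]{IM}. In our setting they lead to $\sigma=2+n/2$. To our knowledge, the dimension independent value $\sigma=5/2$, the optimal exponents for (P), and the results on quadratic growth are new.

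The plan is as follows. Section \ref{S2} deals with the state equation and the cost, and Section \ref{S3} with $G$ and its level sets. Growth and stability are proved in Sections \ref{S4} and \ref{S5}. The lower bounds are constructed in Section \ref{S6}. Section \ref{S7} is devoted to quadratic growth.

\section{The state equation and an expansion of the cost functional}\label{S2}

As in \cite{CK}, $f$ is a Borel function of class $C^2$ in $y$, with $f(\cdot,0)\in L^{\hat p}(\Omega)$ for some $\hat p>n/2$ and $f_y\ge0$. For $y$ in bounded sets, and uniformly in $x$, the functions $f_y$ and $f_{yy}$ are bounded and $f_{yy}$ is uniformly continuous in $y$.

We write $\|\cdot\|_q$ for the norm of $L^q(\omega)$ or $L^q(\Omega)$, according to the domain of the function. We set $\|u\|_{BV}=\|u\|_1+G(u)$, $P(E)=G(\chi_E)$, and $T_Mu=\max\{-M,\min\{u,M\}\}$. The space $\BV$ is embedded continuously in $L^{n'}(\omega)$ and compactly in $L^1(\omega)$. For both norms, $G$ is lower semicontinuous in $L^1(\omega)$ and satisfies the coarea formula $G(u)=\int_{\mathbb R}P(\{u>t\})\,dt$. Every $u\in\BV$ is the $L^1$ limit of smooth functions $u_k$ with $G(u_k)\to G(u)$; see \cite{AFP}.

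Let $Av\in H_0^1(\Omega)$ solve $-\Delta(Av)=v\chi_\omega$. For $n=3$, either $\gamma>0$ or polynomial growth of $f$ is required in \cite{CK}. The next proposition allows us to dispense with both.

\begin{proposition}\label{Pstate}
For every $u\in\BV$, equation \eqref{state} has a unique solution $y_u\in H_0^1(\Omega)\cap L^\infty(\Omega)$. For $u,v\in\BV$ we have $|y_{u+v}-y_u|\le A|v|$ and
\begin{equation}\label{A}
\|Av\|_2\le C\|v\|_1,\qquad \|Av\|_\infty\le C\min\{\|v\|_2,\|v\|_{BV}\}.
\end{equation}
\end{proposition}

\begin{proof}
The inverse of the Dirichlet Laplacian maps $L^2$ to $L^\infty$, and by duality $L^1$ to $L^2$. Hence only the bound by $\|v\|_{BV}$ for $n=3$ remains in \eqref{A}. We use $\int_E|x-\xi|_2^{-1}d\xi\le C|E|^{2/3}$, followed by the isoperimetric inequality and the coarea formula for the extension of $|v|$ by zero:
\[
|Av(x)|\le\int_\omega\frac{|v(\xi)|}{4\pi|x-\xi|_2}\,d\xi\le C\int_0^\infty|\{|v|>t\}|^{2/3}dt\le C\|v\|_{BV}.
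\]
Since $Au$ is bounded, $f(x,Au(x)+\cdot)$ satisfies the same assumptions as $f$. Thus the equation for $y-Au$ has a unique bounded solution \cite[Proposition 2.1]{CK}. Finally, $w=y_{u+v}-y_u$ solves $-\Delta w+cw=v\chi_\omega$ with a bounded coefficient $c\ge0$, and the maximum principle gives $|w|\le A|v|$.
\end{proof}

Fix $\bar u\in\BV$ with state $\bar y$. The linearized state $z_v$ and the adjoint state $\bar\varphi$ are the solutions in $H_0^1(\Omega)$ of
\[
-\Delta z_v+f_y(x,\bar y)z_v=v\chi_\omega,\qquad -\Delta\bar\varphi+f_y(x,\bar y)\bar\varphi=\bar y-y_d.
\]
Again $|z_v|\le A|v|$. We put
\[
\bar p=-\frac1\alpha\Big(\bar\varphi+\beta\int_\omega\bar u\Big),\qquad
D(u)=\alpha\Big[G(u)-G(\bar u)-\int_\omega\bar p\,(u-\bar u)\Big].
\]
Then $\bar p\in L^\infty(\omega)$ and $\Delta\bar p\in L^2(\omega)$.

\begin{proposition}
Let $u\in\BV$, $v=u-\bar u$, $w=y_u-\bar y$, and $R=f(\cdot,y_u)-f(\cdot,\bar y)-f_y(\cdot,\bar y)w$. Then
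\begin{equation}\label{exp}
J(u)-J(\bar u)=D(u)+\frac\beta2\Big(\int_\omega v\Big)^2+\frac12\|w\|_2^2-\int_\Omega\bar\varphi R .
\end{equation}
For $u$ in a bounded subset of $\BV$ we have $|R|\le Cw^2$ and $\|w\|_2\le C\|z_v\|_2$.
\end{proposition}

\begin{proof}
Testing $-\Delta w+f_y(x,\bar y)w=v\chi_\omega-R$ with $\bar\varphi$ gives $\int_\Omega(\bar y-y_d)w=\int_\omega\bar\varphi v-\int_\Omega\bar\varphi R$. Expanding the squares in $J$ now yields \eqref{exp}. On bounded subsets of $\BV$ the states are uniformly bounded, which gives the bound for $R$. With $c$ as in the previous proof, $(-\Delta+c)(w-z_v)=(f_y(x,\bar y)-c)z_v$. This gives the bound for $w$.
\end{proof}

We call $\bar u$ \emph{stationary} if $D\ge0$ on $\BV$. Local solutions of (P) in $\BV$ are stationary, because \eqref{exp} and convexity give $0\le\rho D(\bar u+v)+O(\rho^2)$ as $\rho\searrow0$. Let
\[
G_p(u)=G(u)-\int_\omega pu .
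\]
Inserting $0$ and $2\bar u$ in $D$, we see that stationarity means $G_{\bar p}\ge0$ on $\BV$ and $G_{\bar p}(\bar u)=0$. In that case $D=\alpha G_{\bar p}$.

\section{Analysis of $G$ and of the level sets}\label{S3}

\begin{lemma}\label{Ltrunc}
Given $\Lambda>0$, there exist $M$ and $C$ with the following property. If $\|p\|_\infty\le\Lambda$, $G_p\ge0$ on $\BV$, and $u\in\BV$ satisfies $\|u\|_1\le\Lambda$, then
\[
\|u-T_Mu\|_{BV}\le C\,G_p(u).
\]
If moreover $G_p(u)=0$, then $|u|\le M$ and $G_p(\chi_{\{u>t\}})=0$ for every $t\in\mathbb R$.
\end{lemma}

\begin{proof}
Testing with constants gives $\int_\omega p=0$. Hence the coarea formula implies
\begin{equation}\label{coarea}
G_p(u)=\int_{\mathbb R}G_p(\chi_{\{u>t\}})\,dt,
\end{equation}
with a nonnegative integrand. By the relative isoperimetric inequality there is $m>0$ such that $\Lambda|E|\le P(E)/2$ whenever $|E|\le m$. Take $M=\Lambda/m$. Let $E_t=\{u>t\}$ for $t>M$, and $E_t=\{u\le t\}$ for $t<-M$. Then $|E_t|\le m$, and so
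\[
G_p(\chi_{\{u>t\}})\ge P(E_t)-\Lambda|E_t|\ge\tfrac12P(E_t)\ge\Lambda|E_t|.
\]
Since $\|u-T_Mu\|_{BV}=\int_{|t|>M}(|E_t|+P(E_t))\,dt$, the estimate follows. If $G_p(u)=0$, the integrand in \eqref{coarea} vanishes for almost every $t$. Lower semicontinuity along $t_k\searrow t$ extends this to every $t$.
\end{proof}

\begin{lemma}\label{Lint}
Let $e>0$, and let $v\in\BV$ satisfy $v=-\Delta w+b$ in the sense of distributions in $\omega$, where $\|w\|_{L^2(\omega)}+\|b\|_{L^2(\omega)}\le e$. Then, with $C$ depending only on $\omega$,
\[
\int_\omega|v|^{6/5}\le C\,(1+G(v)+e^2)\,e^{2/5}.
\]
\end{lemma}

\begin{proof}
The Lipschitz domain $\omega$ is a finite union of open sets $V$, each with a ball $B$ such that $V+rB\subset\omega$ for $0\le r\le1$. Fix such a pair and a function $0\le\varrho\in C_0^\infty(B)$ with integral one. For $x\in V$ and $0<r\le1$ set $S_rg(x)=\int g(x+r\xi)\varrho(\xi)\,d\xi$. Then
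\[
\|S_rg\|_{L^1(V)}\le\|g\|_1,\qquad \|g-S_rg\|_{L^1(V)}\le CrG(g).
\]
Moreover, $S_rv=-r^{-2}\int w(\cdot+r\xi)\Delta\varrho(\xi)\,d\xi+S_rb$. The integral $\int_0^\infty|\widehat{\Delta\varrho}(r\xi)|^2\,dr/r$ is bounded uniformly in $\xi$. Extending $w$ by zero and using Plancherel's theorem, we get
\begin{equation}\label{sq}
\int_0^1r^4\|S_rv\|^2_{L^2(V)}\frac{dr}r\le Ce^2.
\end{equation}

Let $N\ge5$. For $t>e^2$ put $r=(e^2/t)^{1/5}$ and $v_t=T_{Nt}v-T_tv$. We have $|v-v_t|\le t+|v|\chi_{\{|v|>Nt\}}$. On $V\cap\{|v|>5t\}$ it follows that
\[
4t\le|v_t|\le|v_t-S_rv_t|+|S_rv|+t+S_r\big(|v|\chi_{\{|v|>Nt\}}\big).
\]
By Chebyshev's inequality,
\[
|V\cap\{|v|>5t\}|\le\frac{Cr}tG(v_t)+\frac1{t^2}\|S_rv\|^2_{L^2(V)}+\frac1t\int_{\{|v|>Nt\}}|v|.
\]
We multiply by $t^{1/5}$ and integrate over $t>e^2$. The coarea formula gives $\int_0^\infty G(v_t)\,dt/t=G(v)\log N$, so the first term contributes at most $Ce^{2/5}G(v)\log N$. Since $t^{-4/5}=e^{-8/5}r^4$, the second contributes at most $Ce^{2/5}$ by \eqref{sq}. The third contributes at most $5N^{-1/5}\int_\omega|v|^{6/5}$. For $t\le e^2$ we bound the measure by $|\omega|$. Summation over the sets $V$ gives
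\[
\int_\omega|v|^{6/5}\le C\big(1+G(v)\log N+e^2\big)e^{2/5}+CN^{-1/5}\int_\omega|v|^{6/5}.
\]
The last integral is finite, and it is absorbed by fixing $N$ large.
\end{proof}

For $u$ in a bounded subset of $\BV$ and $w=y_u-\bar y$, the state equation gives
\begin{equation}\label{neg}
u-\bar u=-\Delta w+b\ \text{ in }\omega,\qquad |b|\le C|w|.
\end{equation}
On such a set Lemma \ref{Lint} therefore yields
\begin{equation}\label{int}
\int_\omega|u-\bar u|^{6/5}\le C\|y_u-\bar y\|_2^{2/5}.
\end{equation}

\subsection{Separation of level sets for both norms}

We fix $\Lambda>0$ and a compact set $K\subset\omega$, and put $d_K=\operatorname{dist}(K,\partial\omega)$. Balls and distances are always Euclidean. We consider sets $E_1,E_2\subset\omega$, functions $p_1,p_2$, numbers $s,r>0$, and a point $x\in K$ such that:
\begin{itemize}
\item[(H1)] $\|p_i\|_\infty\le\Lambda$, $G_{p_i}\ge0$ on $\BV$, and $G_{p_i}(\chi_{E_i})=0$ for $i=1,2$.
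\item[(H2)] $\int_\omega\eta\le s(\|\eta\|_2+\|\Delta\eta\|_2)$ for every nonnegative $\eta\in H^2(\omega)$ which has compact support and vanishes a.e.\ outside $E_1\setminus E_2$.
\item[(H3)] $x$ is a density point of $E_1$, $r\le d_K$, and $|B_r(x)\cap E_2|=0$.
\end{itemize}

\begin{proposition}\label{Pany}
Under {\rm(H1)--(H3)} we have $r^{2+n/2}\le Cs$, where $C$ depends only on $\omega$, $K$ and $\Lambda$.
\end{proposition}

\begin{proof}
We first recall the density estimates. Let $P_2(E;B)$ denote the Euclidean perimeter of $E$ in $B$. For $B_t(\xi)\subset\omega$ put $m(t)=|E_1\cap B_t(\xi)|$. Comparing $E_1$ with $E_1\setminus B_t(\xi)$ gives, for almost every $t$,
\[
P_2(E_1;B_t(\xi))\le\sqrt n\,m'(t)+\Lambda m(t)\le Ct^{n-1}.
\]
The isoperimetric inequality then yields $c\,m^{1/n'}\le(1+\sqrt n)m'+\Lambda m$. The last term can be absorbed for $t\le r_0(\Lambda)$. Hence $m(t)\ge ct^n$ for these $t$, if $\xi$ is a density point of $E_1$. The same holds for $\omega\setminus E_1$, which satisfies (H1) with $-p_1$.

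It is enough to treat $r\le r_0$. Let $\rho\le r/8$, and suppose that $E_1\cap B_r(x)$ contains no ball of radius $\rho$ up to a null set. Choose a maximal $4\rho$-separated family $\xi_1,\dots,\xi_N$ of density points of $E_1$ in $B_{r/2}(x)$. Then $cr^n\le|E_1\cap B_{r/2}(x)|\le CN\rho^n$. Each ball $B_\rho(\xi_j)$ contains a density point of the complement. Thus both $E_1$ and its complement have measure at least $c\rho^n$ in $B_{2\rho}(\xi_j)$, and $P_2(E_1;B_{2\rho}(\xi_j))\ge c\rho^{n-1}$. These balls are disjoint and lie in $B_r(x)$, so $N\rho^{n-1}\le Cr^{n-1}$. The two bounds for $N$ imply $\rho\ge cr$.

Consequently $E_1\setminus E_2$ contains, up to a null set, a ball of radius $c'r$. Inserting a rescaled bump function on this ball in (H2) gives $r^n\le Csr^{n/2-2}$.
\end{proof}

\subsection{The improvement for the Euclidean norm}

For $|\cdot|_2$, a gap of height $r$ between two level sets cannot be confined to a ball of radius $r$. To exploit this we use two classical results. The first concerns sets which satisfy $P(E)\le P(E')+\Lambda|E\triangle E'|$ whenever $E\triangle E'\Subset\omega$. We call them $\Lambda$-minimal. By (H1), $E_1$ and $E_2$ have this property.

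\smallskip\noindent
(R1) \cite[Theorems 21.14, 26.3, 26.6 and 28.1]{M}. For $n\le7$, a $\Lambda$-minimal set has an open representative with $C^1$ boundary in $\omega$. If $\Lambda$-minimal sets $E^k$ converge to $E$ in $L^1(\omega)$, then $E$ is $\Lambda$-minimal. For large $k$, a given compact subset of $E$ lies in $E^k$, and a given compact subset of $\omega\setminus\overline E$ is disjoint from $E^k$. Suppose that $0\in\omega\cap\partial E$, with outer normal $e_n$. Then, for every small $\rho>0$ and all large $k$, the set $E^k$ coincides in the cylinder $Z=B'_{4\rho}\times(-4\rho,4\rho)$ with a subgraph $\{x_n<g^k(x')\}$. Here $B'_t$ is a ball in $\mathbb R^{n-1}$, $|g^k|\le\rho$, and $g^k$ is bounded in $C^{1,1/4}$.

\smallskip\noindent
(R2) \cite[Theorem 4.1]{HL}. Let $d\in H^1(B_{2\rho})$ solve $-\dv(\mathcal A\nabla d)=cd+b$ in a ball of $\mathbb R^3$, where $\mathcal A$ is bounded and uniformly elliptic and $c,b\in L^2$. Then
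\[
\sup_{B_\rho}d\le C\big(\|d_+\|_{L^5(B_{2\rho})}+\|b\|_{L^2(B_{2\rho})}\big).
\]
The constant depends only on $\rho$ and on the bounds for $\mathcal A$ and $\|c\|_{L^2}$. Adding dummy variables, we may use this in dimensions one and two.

\begin{proposition}\label{Peuc}
Let $|\cdot|=|\cdot|_2$. Assume {\rm(H1)--(H3)}, $\|\Delta p_i\|_2\le\Lambda$ for $i=1,2$, and $\|p_1-p_2\|_\infty\le\Lambda s$. Then $r^{5/2}\le Cs$, where $C$ depends only on $\omega$, $K$ and $\Lambda$.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of such data with $r_k^{5/2}/s_k\to\infty$. Then $s_k\to0$, and $r_k\to0$ by Proposition \ref{Pany}.

\textit{Step 1: Reduction to graphs.} Since $P(E_i^k)\le\Lambda|\omega|$, we may assume that $E_i^k\to E_i^\infty$ in $L^1(\omega)$ and $x_k\to x_0\in K$. By (R1), (H2) and $s_k\to0$, the open set $E_1^\infty\setminus\overline{E_2^\infty}$ contains no ball. Hence $E_1^\infty\subset E_2^\infty$. By (R1) and (H3), $x_0\in\overline{E_1^\infty}\setminus E_2^\infty$. Therefore $x_0$ lies on both boundaries, and the outer normals agree there.

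We choose coordinates in which $x_0=0$ and this normal is $e_n$, and we fix a cylinder $Z\Subset\omega$ as in (R1). From now on $k$ is large, the index $k$ is omitted, and all constants are independent of $k$. In $Z$ we have $E_i=\{x_n<g_i(x')\}$. By interior regularity, $p_i$ is bounded in $H^2(Z)$, hence in $C^{1/2}(\overline Z)$. The Euler--Lagrange equation for (H1) is
\begin{equation}\label{pmc}
-\dv\frac{\nabla g_i}{\sqrt{1+|\nabla g_i|_2^2}}=p_i(x',g_i(x'))\quad\text{in }B'_{4\rho}.
\end{equation}
Difference quotients give $g_i\in H^2_{\rm loc}$. In nondivergence form, the coefficients and the right hand side of \eqref{pmc} are bounded in $C^{1/4}$. Schauder theory \cite[Theorems 9.19 and 6.2]{GT} then bounds $g_i$ in $C^2(\overline{B'_{3\rho}})$.

\textit{Step 2: An integral bound for the gap $d=g_1-g_2$.} Take $\zeta\in C_0^\infty(B'_{3\rho})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B'_{2\rho}$. Define
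\[
\eta(x)=\big(x_n-g_2(x')\big)_+^2\,\big(g_2(x')+\zeta(x')d(x')-x_n\big)_+^2
\]
in $Z$, and $\eta=0$ elsewhere. This function is of class $C^{1,1}$ and has compact support. It is positive exactly where $g_2<x_n<g_2+\zeta d$, and this set is contained in $E_1\setminus E_2$. There we have $\eta+|\Delta\eta|\le C(\zeta d)_+^2$, while $\Delta\eta=0$ a.e.\ elsewhere. With $I=\int(\zeta d)_+^5\,dx'$, integration in $x_n$ gives
\[
\int_\omega\eta=\frac I{30},\qquad \|\eta\|_2+\|\Delta\eta\|_2\le C\sqrt I.
\]
Now (H2) implies $I\le Cs^2$, that is, $\|d_+\|_{L^5(B'_{2\rho})}\le Cs^{2/5}$.

\textit{Step 3: A pointwise bound.} Subtracting the equations \eqref{pmc}, we obtain $-\dv(\mathcal A\nabla d)=cd+b$. The matrix $\mathcal A$ is bounded and uniformly elliptic, and
\[
c=\frac{p_1(x',g_1)-p_1(x',g_2)}{g_1-g_2},\qquad b=(p_1-p_2)(x',g_2),
\]
with $c=0$ where $d=0$. We have $|b|\le\Lambda s$. The Sobolev inequality on vertical segments gives, for almost every $x'$,
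\[
|c(x')|^2\le C\int_{-4\rho}^{4\rho}\big(|\partial_np_1|^2+|\partial_n^2p_1|^2\big)(x',t)\,dt.
\]
Thus $c$ is bounded in $L^2(B'_{2\rho})$. By (R2) and Step 2, $\sup_{B'_\rho}d\le Cs^{2/5}$.

Finally, the point $x=(x',x_n)$ of (H3) satisfies $x'\in B'_\rho$ and $g_2(x')+r\le x_n\le g_1(x')$. Hence $r\le Cs^{2/5}$, a contradiction.
\end{proof}

\section{Second order conditions and growth of the cost functional}\label{S4}

Let $\bar u$ be stationary and $F=J-\alpha G$. Following \cite{CK}, we set
\[
F''(\bar u)v^2=\int_\Omega\big(1-\bar\varphi f_{yy}(x,\bar y)\big)z_v^2+\beta\Big(\int_\omega v\Big)^2,\qquad
C^\tau_{\bar u}=\{v\in\BV:D'(\bar u;v)\le\tau\|z_v\|_2\}.
\]
The directional derivative $D'(\bar u;v)$ is the quantity $F'(\bar u)v+\alpha G'(\bar u;v)$ of \cite{CK}. The second order condition reads
\begin{equation}\label{SSC}
\exists\,\nu,\tau>0:\qquad F''(\bar u)v^2\ge\nu\|z_v\|_2^2\quad\forall v\in C^\tau_{\bar u}.
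\end{equation}

\begin{theorem}\label{Tgrowth}
Let $\bar u$ be stationary and satisfy \eqref{SSC}. There exist $\kappa,\varepsilon>0$ such that
\begin{equation}\label{gr}
J(u)-J(\bar u)\ge\kappa\Big[D(u)+\|y_u-\bar y\|_2^2+\beta\Big(\int_\omega(u-\bar u)\Big)^2\Big]
\end{equation}
for all $u$ in $U=\{u\in\BV:\|u-\bar u\|_1\le\varepsilon\}$. For every $q\in[1,n']$ there exist $\kappa_q,\varepsilon_q>0$ such that
\begin{equation}\label{grq}
J(u)-J(\bar u)\ge\kappa_q\|u-\bar u\|_q^{\max\{6,5q\}}\qquad\forall u\in\BV:\ \|u-\bar u\|_q\le\varepsilon_q .
\end{equation}
\end{theorem}

\begin{proof}
Denote the bracket in \eqref{gr} by $N(u)$. If \eqref{gr} fails, there are $u_k=\bar u+v_k\ne\bar u$ with $\|v_k\|_1\to0$ and
\begin{equation}\label{contra}
J(u_k)-J(\bar u)<N(u_k)/k.
\end{equation}
By Proposition \ref{Pstate}, $w_k=y_{u_k}-\bar y\to0$ in $L^2(\Omega)$. Hence $J(u_k)-J(\bar u)-D(u_k)\to0$, and \eqref{contra} gives $D(u_k)\to0$. By Lemma \ref{Ltrunc}, $u_k-T_Mu_k\to0$ in $\BV$ for some $M\ge\|\bar u\|_\infty$. Also $T_Mu_k\to\bar u$ in $L^2(\omega)$. Thus Proposition \ref{Pstate} yields $\|w_k\|_\infty\to0$.

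It follows that the remainder in \eqref{exp} is $R_k=(\frac12f_{yy}(\cdot,\bar y)+o(1))w_k^2$, uniformly in $\Omega$. Consequently $\|w_k-z_{v_k}\|_2\le C\|R_k\|_2=o(\|w_k\|_2)$, and
\begin{equation}\label{tay}
J(u_k)-J(\bar u)=D(u_k)+\tfrac12F''(\bar u)v_k^2+o(\|w_k\|_2^2).
\end{equation}
From \eqref{exp} we also have $J(u_k)-J(\bar u)\ge\frac12N(u_k)-C\|w_k\|_2^2$. With \eqref{contra} this gives $N(u_k)\le C\|w_k\|_2^2$. By convexity,
\[
D'(\bar u;v_k)\le D(u_k)\le C\|w_k\|_2^2\le\tau\|z_{v_k}\|_2
\]
for large $k$. So $v_k\in C^\tau_{\bar u}$. Now \eqref{SSC} and \eqref{tay} imply $J(u_k)-J(\bar u)\ge\frac\nu4\|w_k\|_2^2\ge cN(u_k)$, which contradicts \eqref{contra}.

To prove \eqref{grq}, choose $\varepsilon_q\le1$ so small that the controls in question belong to $U$. We may assume that $a=J(u)-J(\bar u)\le1$. Then $D(u)\le1/\kappa$, so $u$ lies in a fixed bounded subset of $\BV$. By \eqref{int} and \eqref{gr}, $\int_\omega|u-\bar u|^{6/5}\le Ca^{1/5}$. This settles the case $q\le6/5$. For $6/5<q\le n'$ we use $|T_Mu-\bar u|\le\min\{2M,|u-\bar u|\}$ and Lemma \ref{Ltrunc}:
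\[
\|u-\bar u\|_q\le\|T_Mu-\bar u\|_q+C\|u-T_Mu\|_{BV}\le Ca^{1/(5q)}+Ca.\qedhere
\]
\end{proof}

\begin{remark}\label{Rspike}
No growth estimate holds in $L^q(\omega)$ for $q>n'$, at any control. Indeed, the functions $|B_r|^{-1/q}\chi_{B_r}$ have norm one in $L^q(\omega)$ and tend to zero in $\BV$ as $r\to0$, and $J$ is continuous on $\BV$.
\end{remark}

Now let $|\cdot|=|\cdot|_2$. Write $\nabla\bar u=\bar h|\nabla\bar u|$, and let $h_v$ be the density of the absolutely continuous part of $\nabla v$ with respect to $|\nabla\bar u|$. The necessary condition of \cite[Theorem 5.4]{CK} contains the curvature term
\[
H(v)=\int_\omega\big(|h_v|_2^2-(\bar h\cdot h_v)^2\big)\,d|\nabla\bar u|\in[0,\infty].
\]
It is asked in \cite[Remark 5.5]{CK} whether \eqref{SSC} remains sufficient when $\alpha H(v)$ is added to its left hand side. It does, but no generality is gained.

\begin{proposition}\label{Pcurv}
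If $F''(\bar u)v^2+\alpha H(v)\ge\nu\|z_v\|_2^2$ on $C^\tau_{\bar u}$, then $F''(\bar u)v^2\ge\nu\|z_v\|_2^2$ on $C^{\tau/2}_{\bar u}$.
\end{proposition}

\begin{proof}
Let $0\ne v\in C^{\tau/2}_{\bar u}$, so that $z_v\ne0$. After multiplying $v$ by a small positive number, $u=\bar u+v$ satisfies $D(u)<\tau\|z_v\|_2$. Take smooth functions $g_k\to u$ in $L^1(\omega)$ with $G(g_k)\to G(u)$, and put $g_{k,\theta}=k^{-1}\lfloor kg_k+\theta\rfloor$ for $0<\theta<1$. The coarea formula gives $\int_0^1G(g_{k,\theta})\,d\theta=G(g_k)$. The gradient of $g_{k,\theta}$ is concentrated on $\{kg_k+\theta\in\mathbb Z\}$. These sets are disjoint for different $\theta$, so all but countably many are $|\nabla\bar u|$-null. We can therefore choose $u_k=g_{k,\theta_k}$ such that $G(u_k)\le G(g_k)$ and $\nabla u_k$ is singular with respect to $\nabla\bar u$.

Then $v_k=u_k-\bar u\to v$ in $L^1(\omega)$ and $h_{v_k}=-\bar h$, whence $H(v_k)=0$. Moreover, $G$ is affine on the segment from $\bar u$ to $u_k$. Thus $D'(\bar u;v_k)=D(u_k)<\tau\|z_{v_k}\|_2$ for large $k$. The hypothesis gives $F''(\bar u)v_k^2\ge\nu\|z_{v_k}\|_2^2$. Both sides are continuous in $L^1(\omega)$, and we pass to the limit.
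\end{proof}

\begin{remark}
If $u\in L^2(\omega)$, the functions $g_k$, and hence $u_k$, can be chosen to converge in $L^2(\omega)$ as well. So the same proof applies in the setting of \cite{CK} with $\gamma>0$, and with $\|v\|_2^2$ in place of $\|z_v\|_2^2$. This covers both conditions of \cite[Remark 5.5]{CK}.
\end{remark}

\section{Stability with respect to the target}\label{S5}

In this section $\bar u$ is stationary and satisfies \eqref{SSC}, and $U$ is the set from Theorem \ref{Tgrowth}. We denote by $\tilde J$ the cost for another target $\tilde y_d$, and put $\delta=\|\tilde y_d-y_d\|_2$. The constants do not depend on $\tilde y_d$.

\begin{theorem}\label{Tstab}
There exists $\delta_0>0$ such that, for $\delta\le\delta_0$, the functional $\tilde J$ attains its minimum on $U$. Every minimizer $\tilde u$ is a local solution of the perturbed problem, and
\[
\|\tilde u-\bar u\|_q\le C_q\,\delta^{\min\{\frac13,\frac2{5q}\}}\qquad\forall q\in[1,\infty).
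\]
If $f$ is affine in $y$, then $\tilde u$ is the unique global solution.
\end{theorem}

\begin{proof}
A minimizing sequence in $U$ is bounded in $\BV$, and $\tilde J$ is lower semicontinuous in $L^1(\omega)$. So a minimizer exists. Let $\tilde y$ be its state and $w=\tilde y-\bar y$. From $\tilde J(\tilde u)\le\tilde J(\bar u)$ we get $J(\tilde u)-J(\bar u)\le\delta\|w\|_2$. Then \eqref{gr} gives
\begin{equation}\label{st}
D(\tilde u)+\|w\|_2^2+\beta\Big(\int_\omega(\tilde u-\bar u)\Big)^2\le\frac{\delta^2}{\kappa^2}.
\end{equation}
Hence $\tilde u$ is bounded in $\BV$, and \eqref{int} yields $\int_\omega|\tilde u-\bar u|^{6/5}\le C\delta^{2/5}$. For small $\delta_0$ it follows that $\|\tilde u-\bar u\|_1<\varepsilon$. Thus $\tilde u$ is a local solution, and it is stationary for $\tilde J$. Its adjoint state $\tilde\varphi$ satisfies
\[
(-\Delta+f_y(x,\tilde y))(\tilde\varphi-\bar\varphi)=w-(\tilde y_d-y_d)-\big(f_y(x,\tilde y)-f_y(x,\bar y)\big)\bar\varphi .
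\]
Together with \eqref{st}, this shows that the associated function $\tilde p$ obeys
\begin{equation}\label{pp}
\|\tilde p-\bar p\|_\infty\le C\delta,\qquad \|\tilde p\|_\infty+\|\Delta\tilde p\|_2\le C.
\end{equation}
By Lemma \ref{Ltrunc}, $|\tilde u|,|\bar u|\le M$ with $M$ independent of $\tilde y_d$. Combining this with the bound in $L^{6/5}(\omega)$ gives the estimate for every $q$. If $f$ is affine, $\tilde J$ is strictly convex.
\end{proof}

Since jumps can move, a pointwise estimate for general $\bar u$ must allow for a displacement in space.

\begin{theorem}\label{Tpoint}
Let $K\subset\omega$ be compact, and let $\sigma=5/2$ for $|\cdot|_2$ and $\sigma=2+n/2$ for $|\cdot|_\infty$. There exists $C$ such that every control $\tilde u$ from Theorem \ref{Tstab} satisfies
\begin{equation}\label{pt}
\einf_{B_r(x)}\bar u-\frac{C\delta}{r^\sigma}\le\tilde u(x)\le\esup_{B_r(x)}\bar u+\frac{C\delta}{r^\sigma}
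\end{equation}
for almost all $x\in K$ and all $0<r\le d_K$. If $\bar u$ is locally Lipschitz, then \eqref{I3} holds.
\end{theorem}

\begin{proof}
We may assume $\delta>0$. Let $x\in K$ be a Lebesgue point of $\tilde u$, let $m=\esup_{B_r(x)}\bar u$, and suppose that $0<h<\tilde u(x)-m$. Then $h\le2M$. We take
\[
E_1=\{\tilde u>m+h\},\quad E_2=\{\bar u>m\},\quad p_1=\tilde p,\quad p_2=\bar p.
\]
Condition (H1) follows from Lemma \ref{Ltrunc} and \eqref{pp}, and (H3) holds by construction. For $\eta$ as in (H2), the relations \eqref{neg} and \eqref{st} give
\[
h\int_\omega\eta\le\int_\omega(\tilde u-\bar u)\eta=\int_\omega(b\eta-w\Delta\eta)\le C_1\delta\,(\|\eta\|_2+\|\Delta\eta\|_2).
\]
So (H2) holds with $s=C_1\delta/h\ge C_1\delta/(2M)$. By \eqref{pp}, the additional assumptions of Proposition \ref{Peuc} hold for a fixed $\Lambda$. Propositions \ref{Pany} and \ref{Peuc} now give $h\le C\delta r^{-\sigma}$, which is the upper bound. The lower bound follows by the same argument for $-\tilde u,-\bar u,-\tilde p,-\bar p$. For locally Lipschitz $\bar u$ we obtain $|\tilde u-\bar u|\le C(r+\delta r^{-\sigma})$ in $K$ for $r\le d_K/2$, and we choose $r=c\delta^{1/(1+\sigma)}$.
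\end{proof}

\section{Sharpness of the exponents}\label{S6}

In this section $f=0$, $\beta=0$ and $\bar\omega\subset\Omega$, while $\alpha>0$ is arbitrary. Then $y_u=Au$, and \eqref{SSC} holds with $\nu=1$. We construct different optimal controls which share one adjoint state.

\begin{lemma}\label{Linv}
Let $p\in C_0^\infty(\Omega)$ satisfy $G_p\ge0$ on $\BV$, and let $G_p(\bar u)=0$. For the target $y_d=A\bar u-\alpha\Delta p$ we have
\begin{equation}\label{id}
J(u)-J(\bar u)=\alpha G_p(u)+\tfrac12\|A(u-\bar u)\|_2^2\qquad\forall u\in\BV.
\end{equation}
In particular, $\bar u$ is the unique solution of {\rm(P)}. If also $G_p(\tilde u)=0$, then $\tilde u$ is the unique solution for a target at distance $\delta=\|A(\tilde u-\bar u)\|_2$ from $y_d$, and $J(\tilde u)-J(\bar u)=\delta^2/2$.
\end{lemma}

\begin{proof}
The adjoint state of $\bar u$ is $-\alpha p$. Hence $\bar p=p$, and \eqref{id} is \eqref{exp}. Uniqueness follows because $A$ is injective. For $\tilde u$ we use the target $A\tilde u-\alpha\Delta p$.
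\end{proof}

\begin{theorem}\label{Tlow}
Let $n=2$ or $3$, $\omega=(-2,2)^n$ and $K=[-1,1]^n$, and let $|\cdot|$ be either of the two norms. For each of the following assertions there exist a target $y_d$ and targets $y_{d,k}$, with $0<\delta_k=\|y_{d,k}-y_d\|_2\to0$, whose unique optimal controls $\bar u$ and $u_k$ satisfy it.
\begin{enumerate}
\item[\rm(a)] $\bar u\in C^\infty(\bar\omega)$ and $\|u_k-\bar u\|_1\ge c\,\delta_k^{1/3}$.
\item[\rm(b)] $\bar u\in C^\infty(\bar\omega)$ and $\|u_k-\bar u\|_{L^\infty(K)}\ge c\,\delta_k^{1/(1+\sigma)}$.
\item[\rm(c)] For a positive function $\epsilon$ given in advance, with $\epsilon(\delta)\to0$ as $\delta\searrow0$,
\[
\lim_{k\to\infty}\frac{\|u_k-\bar u\|_q}{\epsilon(\delta_k)\,\delta_k^{2/(5q)}}=\infty\qquad\forall q\in[1,\infty).
\]
\end{enumerate}
In all cases $J(u_k)-J(\bar u)=\delta_k^2/2$. Consequently none of the exponents in \eqref{I1}, \eqref{I2}, \eqref{I3} and \eqref{pt} can be improved.
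\end{theorem}

\begin{proof}
Take $\zeta\in C_0^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. Let $p\in C_0^\infty(\Omega)$ equal $-\zeta'(x_1)$ in $\omega$. For both norms,
\[
\int_\omega pu=\int_\omega\zeta(x_1)\,d(\partial_1u)\le G(u).
\]
Equality holds if $u=g(x_1)$, where $g$ is nondecreasing and $g'$ is supported in $[-1,1]$. Thus Lemma \ref{Linv} applies to
\[
\bar u=g(x_1),\qquad u_k=g(x_1)+W_k''(x_1),
\]
whenever $g$ is such a function, $g$ is absolutely continuous, $0\ne W_k\in C_0^\infty(-1,1)$, and $|W_k'''|\le g'$. In this situation
\begin{equation}\label{W}
0<\delta_k=\|A(u_k-\bar u)\|_2\le C\|W_k\|_{L^2(\mathbb R)}.
\end{equation}
Indeed, let $\phi\in H_0^1(\Omega)$ solve $-\Delta\phi=A(u_k-\bar u)$. Interior regularity gives $\|\phi\|_{H^2(\omega)}\le C\delta_k$, and $\delta_k^2=\int_\omega\phi W_k''=\int_\omega W_k\,\partial_1^2\phi$.

Fix $0\ne\psi\in C_0^\infty(0,1)$ with $|\psi'''|\le1$. For (a) and (b) we choose $g$ smooth with $g'=1$ on $[0,1/2]$, and we put $r=1/(2k)$.

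\textit{Proof of (a).} Let $W_k(t)=r^3\sum_{j=0}^{k-1}\psi(t/r-j)$. Then $\delta_k\le Cr^3$ by \eqref{W}, while $\|u_k-\bar u\|_1=cr$.

\textit{Proof of (b) for $|\cdot|_2$.} Let $W_k(t)=r^3\psi(t/r)$. Then $\delta_k\le Cr^{7/2}$, while $\|u_k-\bar u\|_{L^\infty(K)}=cr$.

\textit{Proof of (b) for $|\cdot|_\infty$.} Here the perturbation can be localized in every variable. We take instead $p=-\sum_j\zeta'(x_j)$ in $\omega$. Then
\[
\int_\omega pu=\sum_{j=1}^n\int_\omega\zeta(x_j)\,d(\partial_ju)\le G(u),
\]
with equality if each $\partial_ju$ is nonnegative and vanishes for $|x_j|>1$. Fix $0\ne\Psi\in C_0^\infty((0,1)^n)$ with $|\nabla\Delta\Psi|_\infty\le1$, and set
\[
\bar u=\sum_{j=1}^ng(x_j),\qquad u_k=\bar u-r(\Delta\Psi)(x/r).
\]
Both functions satisfy the condition for equality, and $A(u_k-\bar u)=r^3\Psi(x/r)$. Hence $\delta_k=Cr^{3+n/2}$, while $\|u_k-\bar u\|_{L^\infty(K)}=cr$.

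\textit{Proof of (c).} We return to the first choice of $p$. For positive numbers $r_1\le1/4$ and $r_{k+1}\le r_k/2$, put
\[
g'=\sum_{k\ge1}\frac{2^{-k}}{r_k}\chi_{(r_k,2r_k)},\qquad W_k(t)=2^{-k}r_k^2\,\psi(t/r_k-1).
\]
Then $g'\in L^1(\mathbb R)$ and $|W_k'''|\le g'$. By \eqref{W}, $\delta_k\le C_0r_k^{5/2}$, with $C_0$ independent of the choice of the $r_k$. Therefore
\[
\|u_k-\bar u\|_q=c_q2^{-k}r_k^{1/q}\ge c_q'2^{-k}\delta_k^{2/(5q)}.
\]
We choose $r_k$ so small that $\epsilon\le4^{-k}$ on $(0,C_0r_k^{5/2}]$. This proves (c).

It remains to justify the last assertion. Part (a) excludes a H\"older exponent larger than $1/3$ in every $L^q(\omega)$. Part (c), with $\epsilon(\delta)=1/|\log\delta|$ for small $\delta$, excludes one larger than $2/(5q)$. Since $u_k\to\bar u$ in $L^q(\omega)$ and $J(u_k)-J(\bar u)=\delta_k^2/2$, the same sequences exclude growth exponents smaller than $6$ and $5q$. Part (b) shows that \eqref{I3} is sharp. A smaller $\sigma$ in \eqref{pt} would improve \eqref{I3}, so \eqref{pt} is sharp as well.
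\end{proof}

\section{Quadratic growth}\label{S7}

We finally ask whether individual controls can satisfy
\begin{equation}\label{QG}
J(u)\ge J(\bar u)+\kappa\|u-\bar u\|_q^2\qquad\forall u\in\BV:\ \|u-\bar u\|_q\le\varepsilon
\end{equation}
for some $\kappa,\varepsilon>0$. By Remark \ref{Rspike}, only $1\le q\le n'$ has to be considered.

\subsection{An obstruction, and its consequence for the Euclidean norm}

Here the data are again those of Sections \ref{S1} and \ref{S2}.

\begin{theorem}\label{Tno}
If \eqref{QG} holds for some $q\in[1,n']$, then $\bar u$ takes only finitely many values, up to a null set. If in addition $q>1$ and $|\cdot|=|\cdot|_2$, then $\bar u$ is constant.
\end{theorem}

\begin{proof}
The control $\bar u$ is a local solution, hence stationary and bounded. Let $u=\bar u+v$ range over a bounded subset of $\BV$, with $\|v\|_q\le\varepsilon$. By \eqref{exp} and \eqref{QG},
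\begin{equation}\label{up}
\kappa\|v\|_q^2\le D(u)+C\|z_v\|_2^2+C\Big(\int_\omega v\Big)^2.
\end{equation}
Consider the vector space $X=\{\phi\circ\bar u:\phi\text{ Lipschitz}\}$. For $v\in X$ and small $t$, the functions $\bar u+tv$ and $\bar u$ have the same family of superlevel sets. So $D(\bar u+tv)=0$ by Lemma \ref{Ltrunc} and \eqref{coarea}. Thus \eqref{up} yields
\[
\|v\|_1\le C\Big(\|z_v\|_2+\Big|\int_\omega v\Big|\Big)\qquad\forall v\in X.
\]
The inverse of $-\Delta+f_y(x,\bar y)$ maps $L^2(\Omega)$ into a H\"older space \cite[Theorem 8.29]{GT}, hence compactly into $L^\infty(\Omega)$. By duality, $v\mapsto z_v$ is compact from $L^1(\omega)$ to $L^2(\Omega)$. The $L^1$ unit ball of $X$ is therefore totally bounded. So $X$ has finite dimension, which means that the essential range of $\bar u$ is finite.

Now let $|\cdot|=|\cdot|_2$, and assume that $\bar u$ is not constant. Choose $V\in C_0^\infty(\omega)^n$ with $\int_\omega\bar u\dv V\ne0$. For small $|t|$, the map $\Phi_t={\rm id}+tV$ is a diffeomorphism of $\omega$. The controls $u_t=\bar u\circ\Phi_t^{-1}$ converge to $\bar u$ in $L^q(\omega)$, and
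\begin{equation}\label{cv}
\int_\omega u_t\eta=\int_\omega\bar u\,(\eta\circ\Phi_t)\det\nabla\Phi_t,\qquad
G(u_t)=\int_\omega|(\operatorname{cof}\nabla\Phi_t)\bar h|_2\,d|\nabla\bar u|.
\end{equation}
Taking $\eta=1$ gives $\|u_t-\bar u\|_1\ge c|t|$. Since the range is finite, $\|u_t-\bar u\|_q^q\ge c|t|$.

The first identity in \eqref{cv} also gives $|\int_\omega(u_t-\bar u)\eta|\le C|t|\|\eta\|_{H^1(\omega)}$. Hence the last two terms of \eqref{up} are $O(t^2)$ for $u=u_t$. Because $\bar p\in H^2_{\rm loc}(\omega)$, the same identity shows that $\int_\omega\bar p\,(u_t+u_{-t}-2\bar u)=O(t^2)$. Since $|\bar h|_2=1$, the function $t\mapsto G(u_t)$ is smooth near $0$. Therefore
\[
0\le D(u_t)\le D(u_t)+D(u_{-t})\le Ct^2.
\]
Now \eqref{up} gives $|t|^{2/q}\le Ct^2$, which forces $q=1$.
\end{proof}

\subsection{An example for the $|\cdot|_\infty$ norm}

The smoothness of $t\mapsto G(u_t)$ fails for the maximum norm. Bending an interface parallel to an axis then has a cost of first order. Translations can be made equally expensive by placing the interface in a neck of $\omega$.

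\begin{theorem}\label{Tyes}
Let $n=2$, $|\cdot|=|\cdot|_\infty$, $f=0$ and $\beta=0$. Let $\ell(t)=1+|t|/2$ and
\[
\omega=\{x:\ |x_1|<1,\ |x_2|<\ell(x_1)\},\qquad \bar\omega\subset\Omega.
\]
There exists a target for which $\bar u=\chi_{\{x_1>0\}}$ is the unique solution of {\rm(P)} and \eqref{QG} holds with $q=2$.
\end{theorem}

\begin{proof}
Take $\zeta\in C_0^\infty(-1,1)$ with $0\le\zeta\le1$ and $\zeta=1$ near $0$. Define
\[
z(x)=\frac{\zeta(x_1)}{\ell(x_1)}\Big(1,\ \frac{x_2\,\ell'(x_1)}{\ell(x_1)}\Big).
\]
This field is tangent to $\partial\omega$, and its first component is continuous across $\{x_1=0\}$. The function $p=-\dv z=-\zeta'(x_1)/\ell(x_1)$ is smooth, and we extend it to an element of $C_0^\infty(\Omega)$. We have $|z_1|\le1-|x_1|/3$ and $|z_2|\le1/2$. For smooth $u\in W^{1,1}(\omega)$ it follows that
\begin{equation}\label{wt}
G_p(u)=\int_\omega\big(|\partial_1u|+|\partial_2u|-z\cdot\nabla u\big)\ge\frac13\int_\omega|x_1|\,|\nabla u|_2.
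\end{equation}
By approximation, $G_p\ge0$ on $\BV$. Also $G(\bar u)=2=\int_\omega p\bar u$. We take the target of Lemma \ref{Linv}.

Let $\Pi$ be the operator which averages over each of the halves $\omega_\pm=\omega\cap\{\pm x_1>0\}$. We claim that
\begin{equation}\label{wp}
\|u-\Pi u\|_1\le C\,G_p(u)\qquad\forall u\in\BV.
\end{equation}
In view of \eqref{wt}, this is a weighted Poincar\'e inequality of a standard type; compare \cite[Lemma 5]{HW}. It suffices to treat smooth $u$ and the convex set $\omega_+$. Put $\xi=(1/2,0)$ and $\omega_\theta=\xi+\theta(\omega_+-\xi)$. For $\theta\le1$ we have $\omega_\theta\subset\omega_+\cap\{x_1>(1-\theta)/2\}$. Hence
\[
\int_{\omega_+}\Big|u(x)-u\Big(\frac{x+\xi}2\Big)\Big|\,dx\le C\int_{1/2}^1\int_{\omega_\theta}|\nabla u|_2\,dx\,d\theta\le C\int_{\omega_+}x_1|\nabla u|_2.
\]
We combine this with the Poincar\'e inequality on $\omega_{1/2}$, where $x_1>1/4$. Then \eqref{wp} follows from \eqref{wt}.

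Let $v=u-\bar u$ with $\|v\|_2\le1$. We may assume that $a=J(u)-J(\bar u)\le1$. By \eqref{id}, $G_p(u)\le a/\alpha$ and $\|Av\|_2^2\le2a$. The operator $A$ is injective on the two-dimensional range of $\Pi$, and $v-\Pi v=u-\Pi u$. So \eqref{A} and \eqref{wp} give
\[
\|\Pi u-\bar u\|_2\le C\|A\Pi v\|_2\le C\big(\|Av\|_2+\|u-\Pi u\|_1\big)\le C\sqrt a.
\]
Lemma \ref{Ltrunc} gives $\|u-T_Mu\|_2\le Ca$. Finally, $T_Mu$ and $\Pi u$ are uniformly bounded, so
\[
\|T_Mu-\Pi u\|_2^2\le C\|T_Mu-\Pi u\|_1\le Ca.
\]
The last three estimates imply $\|u-\bar u\|_2^2\le Ca$.
\end{proof}

\section{Conclusions}

Without a Tikhonov term, the second order condition of \cite{CK} still implies growth and H\"older stability of BV-controls. The optimal exponents are those in \eqref{I1}--\eqref{I3}, and the Poisson equation already shows that they cannot be improved. The vector norm determines the pointwise exponent, and it decides whether a nonconstant planar control can have quadratic growth in $L^2$. Two questions are left open. The pointwise estimates were proved only in the interior of $\omega$, and we do not know whether $\sigma=5/2$ persists up to a Lipschitz boundary. The target in Theorem \ref{Tlow}(c) is not smooth, so the exponents $5q$ and $2/(5q)$ may admit an improvement for smooth targets.

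\end{document}
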